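# A Short Proof of the Regret Bound for Compressive Online Gradient Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider zeroth-order online convex optimization in $\mathbb R^d$ with $s$-sparse gradients. Carleton et al. [2025] showed that their algorithms CONGO-Z and CONGO-E have dimension-free expected regret $O(\sqrt T)$ with $O(s\log(ed/s)+\log T)$ samples per round. Their proof imports the restricted isometry theorem for random matrices and the convergence theorem for the recovery algorithm CoSaMP. We give a short proof, for the same algorithms and parameters, that imports neither. The main simplification is to replace the support-by-support analysis of CoSaMP by a single comparison of residuals. We also compare each descent step with the exact one after projection. This shows that the algorithms' test on the size of the gradient estimate is unnecessary for the rate.

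## 1 Introduction

In online convex optimization (OCO), a controller repeatedly chooses a point and then pays an unknown convex cost. If it can only sample the cost function, $d+1$ samples per round let it imitate gradient descent [Agarwal et al., 2010]. This is expensive in systems such as large queueing networks, where $d$ is large but few coordinates affect the cost at any one time. The CONGO framework of Carleton et al. [2025] exploits this sparsity through compressive sensing. Its main result says that a number of samples logarithmic in $d$ preserves the $O(\sqrt T)$ regret of gradient descent. Our goal is to prove that result from first principles.

**Related Work on Compressive Sensing for Optimization:** Compressive gradient estimates for a fixed objective were studied by Borkar et al. [2018] and Cai et al. [2022]. Like the latter, CONGO-Z and CONGO-E recover the gradient with CoSaMP [Needell and Tropp, 2009]. The hard part of their regret analysis is taken from Theorem 6.27 and Corollary 9.3 of Foucart and Rauhut [2013].

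Our proof adapts two older ideas. One is the quadratic majorization used for iterative hard thresholding by Garg and Khandekar [2009] and Blumensath [2011]. The other is the grid discretization used for random graphs by Friedman et al. [1989] and Feige and Ofek [2005]. Appendix A gives a detailed comparison.

**Our Contributions:** We prove the general regret theorem of Carleton et al. [2025] (their Theorem 1) and their bound for CONGO-Z and CONGO-E (their Theorem 3). Three parts of the argument become simpler.

1. *Recovery.* We show that CoSaMP contracts by two chains of inequalities. There is no identification lemma, splitting of supports, approximate orthogonality, pseudoinverse or normal equation.
2. *The measurement matrix.* One explicit grid handles all sparse vectors. It replaces the enumeration of supports, the volumetric nets and the approximation step.
3. *Regret.* We apply the descent inequality only to the true gradient. The squared norm of the estimate never appears, so one of the two hypotheses of the general theorem can be dropped.

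## 2 Problem formulation

*System model and sequence of events:* On round $t=1,\dots,T$, the controller picks $x_t\in\mathcal K\subset\mathbb R^d$. An adversary, which may be adaptive, then picks $f_t:\mathbb R^d\to\mathbb R$. The controller pays $f_t(x_t)$ and may query values of $f_t$ near $x_t$, including outside $\mathcal K$. We write $g_t=\nabla f_t(x_t)$. Norms are Euclidean unless marked otherwise. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

*Control strategy:* Starting from any $x_1\in\mathcal K$, the controller forms an estimate $\hat g_t$ of $g_t$ and sets
$$x_{t+1}=\Pi(x_t-\eta\hat g_t),\tag{1}$$
where $\Pi$ is the Euclidean projection onto $\mathcal K$.

*Assumptions:* We use the two assumptions of Carleton et al. [2025].

**Assumption 1 (Constraint Set Properties).** The set $\mathcal K$ is compact and convex, and $\|x\|\le R$ on $\mathcal K$. We put $D=\max_{x,x'\in\mathcal K}\frac12\|x-x'\|^2$.

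**Assumption 2 (Function Properties).** Each $f_t$ is convex and $L_f$-Lipschitz. Its gradient is $L$-Lipschitz and is $s$-sparse at every point of $\mathcal K$.

*Performance metric:* We bound the expectation of the regret
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

## 3 CONGO Framework and Algorithms

We recall the four steps of a round, omitting the index $t$ where possible.

**(i) Measurement Matrix Generation:** Draw an $m\times d$ matrix $A$ with independent entries. They are uniform on $\{-1,1\}$ for CONGO-Z and standard normal for CONGO-E. Its rows $a_1,\dots,a_m$ are almost surely nonzero.

**(ii) Measurement Procedure:** Using $m+1$ samples, compute
$$y_i=\frac{\|a_i\|^2}{\delta}\left(f_t\Big(x_t+\frac{\delta a_i}{\|a_i\|^2}\Big)-f_t(x_t)\right),\qquad i=1,\dots,m.$$
Put $\Phi=A/\sqrt m$ and $b=y/\sqrt m$. The *residual* of $z\in\mathbb R^d$ is $r(z)=\|b-\Phi z\|$. The only property of the measurements that we need is that the true gradient has a small residual.

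**Lemma 1.** *Under Assumption 2, $r(g_t)\le\nu$, where $\nu=L\delta/2$.*

**(iii) Constrained Gradient Recovery:** Let $H_j(v)$ keep $j$ entries of $v$ of largest magnitude (all entries if $j\ge d$) and set the rest to zero. Thus $H_j(v)$ is a nearest $j$-sparse vector to $v$. Run $n$ iterations of CoSaMP from $z_0=0$. One iteration maps $z$ to $z^+$ by
$$
\begin{aligned}
p&=\Phi^\top(b-\Phi z),& U&=\operatorname{supp}z\cup\operatorname{supp}H_{2s}(p),\\
u&\in\arg\min\{r(w):\operatorname{supp}w\subseteq U\},& z^+&=H_s(u).
\end{aligned}
$$
Ties are broken by any fixed rule. Then apply the *norm test*: set $\hat g_t=z_n$ if $\|z_n\|\le L_f+7.21\nu$, and $\hat g_t=0$ otherwise.

**(iv) Gradient Descent Update:** Apply (1).

## 4 Theoretical results

We first state a regret bound for arbitrary gradient estimates. We then give two lemmas on recovery, followed by the bound for CONGO-Z and CONGO-E. The proofs are in Appendix B.

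Call round $t$ *good* if $\|\hat g_t-g_t\|\le1/T$, and *bad* otherwise.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run (1) with $\eta=1/(L_f\sqrt T)$ and arbitrary estimates $\hat g_t$. If $B$ rounds are bad, then*
$$\mathrm{Reg}_T\le\big(D+\tfrac12\big)L_f\sqrt T+2R+B\,\Gamma,$$
*where $\Gamma=DL_f\sqrt T$. If $\|\hat g_t\|\le L_f+2/T$ for all $t$, the bound also holds with $\Gamma=4RL_f+2R/T$.*

With their choice of $\delta$, the general theorem of Carleton et al. [2025] assumes that each round is bad with probability at most $1/T$, and that $\|\hat g_t\|\le L_f+1/T$. The first hypothesis gives $\mathbb EB\le1$, which already yields regret $O(\sqrt T)$. Together they yield the bound (3) below.

For the remaining statements, let $k=\min\{4s,d\}$ and fix any constant $C\ge1.4\times10^7$.

**Lemma 2.** *Let $0<\epsilon<1$ and $m\ge C\big(k\log(ed/k)+\log(1/\epsilon)\big)$. For either distribution of $A$, with probability at least $1-\epsilon$,*
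$$0.98\|v\|^2\le\|\Phi v\|^2\le1.02\|v\|^2\qquad\text{for all }4s\text{-sparse }v.\tag{2}$$

**Lemma 3.** *Suppose that (2) holds, $g$ is $s$-sparse and $r(g)\le\nu$. Then the CoSaMP iterates satisfy $\|z_n-g\|\le2^{-n}\|g\|+7\nu$ for all $n\ge0$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run CONGO-Z or CONGO-E with*
$$\eta=\frac1{L_f\sqrt T},\qquad \delta=\frac{2}{7.2LT},\qquad m=\Big\lceil C\Big(k\log\frac{ed}{k}+\log(2T)\Big)\Big\rceil,$$
*and with any number $n\ge\log_2(36L_fT)$ of CoSaMP iterations. Then*
$$\mathbb E\,\mathrm{Reg}_T\le\big(D+\tfrac12\big)L_f\sqrt T+2R+4RL_f+\frac{2R}{T}.\tag{3}$$
*If the norm test is omitted, then $\mathbb E\,\mathrm{Reg}_T\le(2D+\frac12)L_f\sqrt T+2R$.*

In the sparse regime $4s\le d$, these choices of $\eta$, $\delta$ and $m$ are those of Carleton et al. [2025], whose statement leaves $C$ unspecified. Capping $k$ at $d$ keeps the formula meaningful for larger $s$. Their proof takes $n$ large enough to neglect the iteration error, and Theorem 2 says how large suffices.

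**Remark 1.** Carleton et al. [2025] write the regret as $O\big((D+\frac R2+\frac{4R}{L_f})L_f\sqrt T\big)$. The right side of (3) is at most $8+\max\{1,1/R\}$ times this expression, so their statement follows for every $R>0$. For $R\ge1$, (3) is also no larger than the explicit bound in their proof. For $R<1$, the coefficient $R/2$ in that explicit bound should read $1/2$: an extra factor $R$ enters where $\|\hat g_t\|^2$ is bounded. Appendix B.6 shows that the factor $1/R$ in our comparison is unavoidable.

## 5 Conclusion and limitations

The regret bound for CONGO-Z and CONGO-E follows from a Taylor estimate, a union bound over a grid, a comparison of residuals and a telescoping sum. The projection onto $\mathcal K$ already limits the damage from a failed recovery, so the norm test affects only constants in the bound.

**Limitations:** We chose constants to keep the proof short, and our value of $C$ is far too large to guide practice. Any sharper estimate for the probability of (2) can replace Lemma 2 without other changes. As in the original analysis, function values and least-squares solutions are exact. We do not treat the separate result for CONGO-B, the basis pursuit variant that Carleton et al. [2025] include for comparison, whose sample bound grows with $d$ and $T$ at least linearly.

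## References

- A. Agarwal, O. Dekel and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28, 2008.
- T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Transactions on Information Theory* 57, 2011. arXiv:0911.3514.
- T. Blumensath. Accelerated iterative hard thresholding. *Signal Processing* 92, 2012.
- V. S. Borkar, V. R. Dwaracherla and N. Sahasrabudhe. Gradient estimation with simultaneous perturbation and compressive sensing. *JMLR* 18, 2018.
- H. Cai, D. McKenzie, W. Yin and Z. Zhang. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM Journal on Optimization* 32, 2022.
- J. Carleton, P. Vijaykumar, D. Saxena, D. Narasimha, S. Shakkottai and A. Akella. CONGO: Compressive online gradient optimization. *ICLR*, 2025. arXiv:2407.06325.
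- U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* 27, 2005.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- J. Friedman, J. Kahn and E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC*, 1989.
- R. Garg and R. Khandekar. Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property. *ICML*, 2009.
- P. Jain, A. Tewari and I. S. Dhillon. Orthogonal matching pursuit with replacement. *NIPS*, 2011. arXiv:1106.2774.
- P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014. arXiv:1410.5137.
- D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis* 26, 2009. arXiv:0803.2392.
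- T. Tirer and R. Giryes. Generalizing CoSaMP to signals from a union of low dimensional linear subspaces. arXiv:1703.01920, 2017.
- Y.-B. Zhao and Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451, 2020.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Related works

***Analyses of CoSaMP:*** Needell and Tropp [2009] first derive pseudoinverse bounds and approximate orthogonality from the restricted isometry property. They then prove four lemmas, on identification, support merger, estimation and pruning. Foucart and Rauhut [2013], Tirer and Giryes [2017] and Zhao and Luo [2020] follow the same plan: bound the part of the signal missed by $U$, then analyze least squares on $U$. These analyses tolerate larger isometry constants than ours, which here affects only $C$. We keep the factor-two pruning estimate of Needell and Tropp and replace the rest by (5) below.

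***Residual Comparisons:*** The quadratic majorization behind (5) comes from the analysis of iterative hard thresholding [Garg and Khandekar, 2009]. The closest statement we know is inequality (24) in the arXiv version of Blumensath [2011]. Blumensath [2012] observes that sparse updates with a smaller residual inherit such guarantees. Jain et al. [2011, 2014] study two-stage thresholding through objective values, but their iteration solves a second least-squares problem after pruning, which CoSaMP as used in CONGO does not. Our adaptation is to minimize the majorant over $2s$-sparse *corrections* rather than $s$-sparse iterates. The minimizer then lives on exactly the coordinates that CoSaMP selects.

***Restricted Isometries:*** The statement of Lemma 2 is classical. Its usual elementary proof builds a net on each support [Baraniuk et al., 2008]. Bounding a bilinear form on a grid goes back to Friedman et al. [1989], and the passage to the convex hull appears in Feige and Ofek [2005]. We take the mesh to be of order $1/\sqrt k$, so that short grid vectors are automatically sparse. Our tail estimate is the standard calculation behind Bernstein's inequality.

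***Online Gradient Descent:*** The potential function in Appendix B.2 is that of Zinkevich [2003]. Both Agarwal et al. [2010] and Carleton et al. [2025] treat gradient error as an additive term in the regret.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Since $\nabla f_t$ is $L$-Lipschitz,
$$|f_t(x_t+v)-f_t(x_t)-\langle g_t,v\rangle|\le \tfrac L2\|v\|^2.$$
Take $v=\delta a_i/\|a_i\|^2$ and multiply by $\|a_i\|^2/\delta$. This gives $|y_i-\langle a_i,g_t\rangle|\le\nu$ for each $i$. The residual $r(g_t)$ is the root mean square of these $m$ errors. ∎

### B.2 Proof of Theorem 1

Let $x^*$ minimize $\sum_tf_t$ on $\mathcal K$, and put $V(x)=\frac12\|x-x^*\|^2$. On $\mathcal K$, the function $V$ takes values in $[0,D]$ and is $2R$-Lipschitz.

Let $\bar x_{t+1}=\Pi(x_t-\eta g_t)$ be the result of an exact step, and put $\xi_t=\big(V(x_{t+1})-V(\bar x_{t+1})\big)/\eta$. Since $\Pi$ is nonexpansive and fixes $x^*$,
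$$V(\bar x_{t+1})\le V(x_t)-\eta\langle g_t,x_t-x^*\rangle+\tfrac12\eta^2L_f^2.$$
By convexity, therefore,
$$f_t(x_t)-f_t(x^*)\le\langle g_t,x_t-x^*\rangle\le\frac{V(x_t)-V(x_{t+1})}{\eta}+\frac{\eta L_f^2}{2}+\xi_t.$$
Summing gives $\mathrm{Reg}_T\le(D+\frac12)L_f\sqrt T+\sum_t\xi_t$.

The points $x_{t+1}$ and $\bar x_{t+1}$ lie in $\mathcal K$ and are at most $\eta\|\hat g_t-g_t\|$ apart. Hence
$$\xi_t\le\min\big\{DL_f\sqrt T,\ 2R\|\hat g_t-g_t\|\big\}.$$
So $\xi_t\le2R/T$ on a good round and $\xi_t\le2R/T+\Gamma$ on a bad round. For the second value of $\Gamma$, this uses $\|\hat g_t-g_t\|\le2L_f+2/T$. Thus $\sum_t\xi_t\le2R+B\Gamma$. ∎

### B.3 Proof of Lemma 2

Let $\theta=1/200$, and define
$$Q(u,w)=\langle\Phi u,\Phi w\rangle-\langle u,w\rangle,\qquad \mathcal N=\Big\{u\in\tfrac1{2\sqrt k}\mathbb Z^d:\|u\|\le1\Big\}.$$

*It suffices that $Q\le\theta$ on $\mathcal N\times\mathcal N$.* In that case $|Q|\le\theta$ there, since $\mathcal N=-\mathcal N$. Let $v$ be $k$-sparse with $\|v\|=\frac12$. It is a convex combination of the grid points obtained by rounding its nonzero entries up or down. These points are within distance $\frac12$ of $v$, so they lie in $\mathcal N$. Bilinearity gives $|Q(v,v)|\le\theta=0.02\|v\|^2$, and (2) follows by scaling.

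*The size of the grid.* For $u\in\mathcal N$, the integer vector $j=2\sqrt k\,u$ satisfies $\|j\|_1\le\|j\|^2\le4k$. So $j$ is the sum of a multiset of $4k$ elements of $\{0,\pm \mathbf e_1,\dots,\pm \mathbf e_d\}$, where the $\mathbf e_i$ are the coordinate vectors. As $k\le d$,
$$|\mathcal N|\le\binom{2d+4k}{4k}\le\Big(\frac{3ed}{2k}\Big)^{4k}\le\Big(\frac{ed}k\Big)^{6k}.$$

*One pair.* Fix $u,w\in\mathcal N$. For a row $a$ of $A$, put $X=\langle a,u\rangle$, $Y=\langle a,w\rangle$ and $Z=XY$. Then $Q(u,w)$ is the average of $m$ independent copies of $Z-\mathbb EZ$.

Both distributions satisfy $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$ for all real $\lambda$; for signs, use $\cosh x\le e^{x^2/2}$. With an independent standard normal $G$,
$$\mathbb Ee^{X^2/4}=\mathbb Ee^{GX/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
The same holds for $Y$. Since $|Z|\le(X^2+Y^2)/2$, Cauchy–Schwarz gives $\mathbb Ee^{|Z|/4}\le\sqrt2$. For $0\le\lambda\le\frac14$, comparing power series yields
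$$\mathbb Ee^{\lambda Z}\le1+\lambda\mathbb EZ+16\lambda^2\,\mathbb E\big(e^{|Z|/4}-1\big)\le e^{\lambda\mathbb EZ+7\lambda^2}.$$
Markov's inequality with $\lambda=\theta/14$ now gives
$$\mathbb P\big(Q(u,w)>\theta\big)\le e^{-m(\lambda\theta-7\lambda^2)}=e^{-m\theta^2/28}.$$

By the union bound, (2) fails with probability at most $(ed/k)^{12k}e^{-m\theta^2/28}$. This is at most $\epsilon$ because $C\theta^2/28\ge12$. ∎

### B.4 Proof of Lemma 3

Consider one iteration from an $s$-sparse $z$. In the identity $r(z+v)^2=r(z)^2-2\langle p,v\rangle+\|\Phi v\|^2$, replace the last term by $1.02\|v\|^2$ to define
$$q(v)=r(z)^2-2\langle p,v\rangle+1.02\|v\|^2.$$
By (2), every $2s$-sparse $v$ satisfies
$$r(z+v)^2\le q(v)\le r(z+v)^2+0.04\|v\|^2.\tag{4}$$

Up to an additive constant, $q(v)$ equals $1.02\,\|v-p/1.02\|^2$. So $v^*=H_{2s}(p)/1.02$ minimizes $q$ among $2s$-sparse vectors, and $g-z$ is one of the competitors. Also, $z+v^*$ is supported on $U$, where $u$ minimizes $r$. Using both sides of (4),
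$$r(u)^2\le r(z+v^*)^2\le q(v^*)\le q(g-z)\le\nu^2+0.04\|z-g\|^2.\tag{5}$$
In particular, $r(u)\le\nu+0.2\|z-g\|$.

Since $g$ is $s$-sparse, $\|z^+-u\|\le\|g-u\|$. Since $|U|\le3s$, the vector $u-g$ is $4s$-sparse. Therefore
$$\|z^+-g\|\le2\|u-g\|\le2.05\,\|\Phi(u-g)\|\le2.05\,\big(r(u)+r(g)\big)\le0.41\|z-g\|+4.1\nu,$$
where we used (2) and $2/\sqrt{0.98}<2.05$. The lemma follows by induction from $z_0=0$, because $0.41<\frac12$ and $0.41\cdot7+4.1<7$. ∎

### B.5 Proof of Theorem 2

Here $\nu=1/(7.2T)$, and the choice of $n$ gives $2^{-n}L_f\le0.2\nu$. On a round whose matrix satisfies (2), Lemmas 1 and 3 give
$$\|z_n-g_t\|\le7.2\nu=1/T.$$
Then $\|z_n\|\le L_f+7.2\nu$, so $z_n$ passes the norm test and the round is good.

Thus, with or without the test, $B$ is at most the number of matrices violating (2). This number does not depend on the adversary, and its expectation is at most $1$ by Lemma 2 with $\epsilon=1/(2T)$.

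With the test, we always have $\|\hat g_t\|\le L_f+7.21\nu\le L_f+2/T$. Theorem 1 with $\Gamma=4RL_f+2R/T$ then gives (3). Without the test, use $\Gamma=DL_f\sqrt T$. ∎

### B.6 The example for Remark 1

This example is not needed for the theorems. Let $\mathcal K=\{\rho\,\mathbf e_1:|\rho|\le R\}$ and $L_f=1$, so that $D=2R^2$ and $\eta=1/\sqrt T$. When $x_t=\rho_t\mathbf e_1$, the adversary plays $f_t(x)=\pm\langle x,\mathbf e_1\rangle$, with the sign chosen so that $f_t(x_t)=|\rho_t|$. Comparing with $x=0$ gives $\mathrm{Reg}_T\ge\sum_t|\rho_t|$.

On a good round, either $|\rho_{t+1}|=R$ or $|\rho_{t+1}-\rho_t|\ge(1-1/T)/\sqrt T$. For $T\ge R^{-2}$, both cases give
$$|\rho_t|+|\rho_{t+1}|\ge(1-1/T)/\sqrt T.$$
Sum over the good rounds $t<T$. Whenever $\mathbb EB\le1$, and in particular for CONGO-Z and CONGO-E, this yields $\mathbb E\,\mathrm{Reg}_T\ge(\frac12-o(1))\sqrt T$.

The expression in Remark 1 equals $(2R^2+\frac92R)\sqrt T$ here. Its hidden constant must therefore be at least of order $1/R$ as $R\to0$.
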